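\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\trdeg}{trdeg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[Critical lengths for one control on the velocity]{Critical lengths for the 1d linearized compressible Navier--Stokes system with periodic density and one boundary control on the velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the compressible Navier--Stokes equations on $(0,L)$, linearized around a uniform flow of Mach number $1/b$, with periodic density and one Dirichlet control on the outflow velocity. For $b=L=1$, Bhandari, Chowdhury, Dutta and Kumbhakar obtained null-controllability of regular data up to a finite codimension, because they could not decide whether the low frequencies are observable.

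We show that this loss cannot be removed in general. For the same equations ($b=1$), null and approximate controllability fail in every time at a sequence of lengths $L_n=\pi^2(2n-1)^2/(8\ln 2)+O(1)$, and there are at most finitely many other critical lengths. Every supersonic flow also has infinitely many critical lengths. In contrast, no mode is lost if $L\le1$ and $b^2L\le 4$. In that case an $L^2$ datum is null-controllable in time $T>L$ exactly when its density lies in $H^{1/2}_{per}$.

Using the Ax--Schanuel theorem, we prove that the pairs $(b,L)$ with a non-real unobservable eigenvalue form a locally finite set. Their lengths are nevertheless dense. In particular, the lengths $L\le 1$ that are critical for some Mach number form a countable dense subset of $(0,1]$.
\end{abstract}

\keywords{Linearized compressible Navier--Stokes system, boundary null-controllability, critical lengths, Fattorini--Hautus test, Ax--Schanuel theorem.}
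\subjclass[2020]{93B05, 93B60, 93C20, 76N06.}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

\subsection{The system under study}
Consider a viscous isentropic gas that crosses an interval with constant density and constant positive velocity. We linearize the Navier--Stokes equations around this flow and rescale them as in \cite[Section 1.1]{BCDK}. Two parameters remain: the inverse Mach number $b>0$, and the length $L>0$ in viscous units, that is, the Reynolds number. The control problem is
\begin{equation}\label{sys}
\begin{dcases}
\rho_t+\rho_x+bu_x=0 &\text{in }(0,T)\times(0,L),\\
u_t-u_{xx}+u_x+b\rho_x=0&\text{in }(0,T)\times(0,L),\\
\rho(t,0)=\rho(t,L)&\text{for }t\in(0,T),\\
u(t,0)=0,\quad u(t,L)=q(t)&\text{for }t\in(0,T),\\
(\rho,u)(0,\cdot)=U_0=(\rho_0,u_0),
\end{dcases}
\end{equation}
with a control $q\in L^2(0,T)$.

Bhandari, Chowdhury, Dutta and Kumbhakar introduced \eqref{sys} with $b=L=1$. For $T>1$ and $s>1/2$, they proved null-controllability in a subspace of finite codimension of $H^s_{per}\times L^2$ \cite[Theorem 1.8]{BCDK}. The subspace omits finitely many low modes, for which their asymptotic formulas give no information. We ask whether such modes can really be out of reach of the control. The answer is no for $b=L=1$, but yes for the same equations on certain longer intervals.

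\subsection{Functional setting and notations}
Let $X=L^2(0,L)\times L^2(0,L)$, with complex scalars and the bilinear pairing $\ip{(\rho,u)}{(\xi,\eta)}=\int_0^L(\rho\xi+u\eta)\,dx$. For real data, the real part of a null-control is again a null-control. We write $\phi\in H^s_{per}$ if $\phi\in L^2(0,L)$ and $\sum_k|k|^{2s}|\int_0^L\phi\, e^{2\pi ikx/L}dx|^2<\infty$. The adjoint operator and the observation are
\begin{gather*}
A^*(\xi,\eta)=(\xi'+b\eta',\ \eta''+\eta'+b\xi'),\qquad \B^*(\xi,\eta)=\eta'(L)+b\xi(L),\\
D(A^*)=\{(\xi,\eta)\in H^1\times H^2:\ \xi(0)=\xi(L),\ \eta(0)=\eta(L)=0\}.
\end{gather*}

\begin{definition}
An eigenvalue of $A^*$ is \emph{unobservable} if it has an eigenfunction $\Phi$ with $\B^*\Phi=0$. If such an eigenvalue exists, the pair $(b,L)$ is \emph{critical}, and $L$ is a \emph{critical length} for $b$.
\end{definition}

For such an eigenpair, $\ip{U(T)}{\Phi}=e^{\lambda T}\ip{U_0}{\Phi}$ whatever the control. So at a critical pair the system is neither approximately controllable nor null-controllable, in any time, even for smooth compactly supported data.

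We denote by $\mathcal U$ the span of the generalized eigenfunctions $\Phi$ such that $\B^*(A^*)^j\Phi=0$ for all $j\ge0$. It is nonzero exactly when $(b,L)$ is critical. The principal logarithm is written $\Log$.

\subsection{Main results}
The first statement reduces the controllability problem to the description of the critical pairs.

\begin{theorem}[Null-controllable data]\label{thm-data}
Let $b,L>0$. The space $\mathcal U$ has finite dimension, and the following hold.
\begin{itemize}
\item[(i)] If $T>L$, a datum $U_0\in X$ can be driven to $0$ at time $T$ if and only if $\rho_0\in H^{1/2}_{per}$ and $\ip{U_0}{\Phi}=0$ for all $\Phi\in\mathcal U$.
\item[(ii)] If $T\le L$, the constant datum $(1,0)$ cannot be driven to $0$ at time $T$.
\end{itemize}
\end{theorem}

Our main example concerns the equations treated in \cite{BCDK}.

\begin{theorem}[Critical lengths of the sonic flow]\label{thm-sonic}
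Let $b=1$. The lengths for which $A^*$ has a real unobservable eigenvalue form an increasing sequence $(L_n)_{n\ge1}$, and
\[
L_n=\frac{\pi^2(2n-1)^2}{8\ln2}+O(1).
\]
There are at most finitely many other critical lengths.
\end{theorem}

The $L_n$ are defined by explicit equations in Section \ref{sec-sonic}. A numerical evaluation, which no proof uses, gives $L_1\approx4.10$ with eigenvalue $\lambda\approx-0.50$. On short intervals nothing is lost.

\begin{theorem}[Short intervals]\label{thm-short}
If $L\le1$ and $b^2L\le4$, then $(b,L)$ is not critical.
\end{theorem}

For real eigenvalues, the speed of sound separates two regimes.

\begin{theorem}[Real eigenvalues for $b\neq1$]\label{thm-real}\leavevmode
\begin{itemize}
\item[(i)] Let $b<1$, and let $\tau\in(0,b)$ be the solution of $\tau+2\tau^2-\tau^3=2b^2$. For all large $n$ there is a length $L_n(b)$ with a real unobservable eigenvalue, and
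\[
L_n(b)\sim\frac{4\pi n}{(1+\tau)\sqrt{(1-\tau)(1+3\tau)}}\qquad(n\to\infty).
\]
\item[(ii)] If $b>1$, only finitely many lengths have a real unobservable eigenvalue. If $b\ge2$, none has.
\end{itemize}
\end{theorem}

Non-real eigenvalues give a second family of critical pairs.

\begin{theorem}[Non-real eigenvalues]\label{thm-complex}
Let $\mathcal S$ be the set of pairs $(b,L)$ with a non-real unobservable eigenvalue.
\begin{itemize}
\item[(i)] The set $\mathcal S$ has no accumulation point in $(0,\infty)^2$.
\item[(ii)] For every $L_*>0$ and all large $n$, there is $(b_n,\ell_n)\in\mathcal S$ with
\[
b_n=\sqrt2\,\pi n/L_*+O(1),\qquad \ell_n=L_*+O(n^{-2}).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}\leavevmode
\begin{itemize}
\item[(i)] For $b=L=1$, system \eqref{sys} is null-controllable in the whole of $H^{1/2}_{per}\times L^2$ if and only if $T>1$. No other datum in $X$ is null-controllable in any time.
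\item[(ii)] The lengths $L\in(0,1]$ that are critical for some $b$ form a countable dense subset of $(0,1]$.
\item[(iii)] Every $b\le1$ has infinitely many critical lengths. Outside a countable set of values of $b$, there are finitely many if $b>1$, and none if $b\ge2$.
\end{itemize}
\end{corollary}

The corollary follows directly from the theorems. For (ii), note that a critical pair with $L\le1$ has $b>2$ by Theorem \ref{thm-short}, so it belongs to $\mathcal S$ by Theorem \ref{thm-real}(ii).

\subsection{Literature on related controllability results}
When both unknowns are periodic, Fourier series reduce the system to $2\times2$ blocks. Null-controllability in large time is then known for interior and boundary controls \cite{CMRR,CM,BKL,Kum}. In that setting Kumbhakar \cite{Kum} showed that one boundary control fails when an eigenvalue has two independent eigenfunctions. In our units this happens when $L\sqrt{b^2-1}$ is a positive multiple of $\pi$, hence only for subsonic flows. Negative results in small time can be found in \cite{Maity,BKL}.

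We quote \cite{BCDK} in its version of April 2022. Its revised version reaches the space $H^{1/2}\times L^2$ for \eqref{sys} on the unit interval; see the account in \cite[Section 1]{Kum}. We have not been able to consult that version. As we recall it, it also shows that the exponent $1/2$ is optimal, and it assumes that $b^4+8b^2+5<4\pi^2$ and that $b$ avoids an unspecified countable set. We therefore claim no novelty for the exponent $1/2$. The inequality forces $b<2$, so by Theorem \ref{thm-short} no value of $b$ in that range has to be excluded.

Olive \cite{Olive} showed in an abstract setting that null-controllability up to a finite codimension leaves the unobservable generalized eigenvectors as the only obstruction. Theorem \ref{thm-data}(i) has the same form. Such results do not say whether the obstruction occurs, and we know of no earlier example of a critical pair for \eqref{sys}.

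Critical lengths were discovered by Rosier \cite{Rosier} for the Korteweg--de Vries equation. For that equation with a right Dirichlet control, they are given by a transcendental system; see Glass and Guerrero \cite{GG} and Nguyen \cite{Nguyen}. This is the closest analogue of our situation.

\subsection{Our approach and contribution}
We first express unobservability as the divisibility of $e^{L(z^2-\lambda-b^2)}-1-\gamma z$ by a cubic polynomial, for some constant $\gamma$. The use of a divisibility condition is Rosier's idea, and it is applied to the control on the density in \cite[Lemma 4.1]{BCDK}. There it makes three exponentials equal, which leads to algebraic equations. Here the term $\gamma z$ keeps the problem transcendental.

Real eigenvalues are found from one modulus equation and one phase equation. Non-real ones are constructed at low Mach number, near $\lambda=b^2(-1+i)$, where the transport and acoustic frequencies meet. To show that they are isolated, we use Ax's theorem \cite{Ax} on the transcendence of exponentials of functions.

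The contribution of this article lies in Theorems \ref{thm-sonic}--\ref{thm-complex}. The proof of Theorem \ref{thm-data} follows \cite{Hansen,BCDK}, with a classical count of zeros for part (ii). We include it because we need all values of $b$ and $L$, and must allow Jordan blocks.

\subsection{Paper organization}
\begin{itemize}
\item[--] Section \ref{sec-pre} defines the solutions and characterizes the unobservable eigenvalues.
\item[--] Section \ref{sec-short} proves Theorem \ref{thm-short}.
\item[--] Sections \ref{sec-real} and \ref{sec-complex} treat real and non-real eigenvalues. Together they prove Theorems \ref{thm-sonic}, \ref{thm-real} and \ref{thm-complex}.
\item[--] Section \ref{sec-moments} proves Theorem \ref{thm-data}, using the asymptotics of Appendix \ref{app}.
\item[--] Section \ref{sec-final} lists what remains open.
\end{itemize}

\section{Well-posedness and the unobservable eigenvalues}\label{sec-pre}

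\subsection{Well-posedness of the system}
For $\Phi=(\xi,\eta)$ put $f=\eta'+b\xi$, so that $\B^*\Phi=f(L)$. The equation $A^*\Phi=\lambda\Phi$ becomes
\begin{equation}\label{ode}
\xi'=\lambda\xi-b\eta',\qquad \eta'=f-b\xi,\qquad f'=\lambda\eta-\eta'.
\end{equation}
Integration by parts gives $\Re\ip{A^*\Phi}{\overline\Phi}=-\|\eta'\|_{L^2}^2$ on $D(A^*)$. For $\Re\lambda>0$, the resolvent equation is thus a first-order system of size three, with three boundary conditions and no nonzero homogeneous solution. Hence it is uniquely solvable. So $A^*$ generates a contraction semigroup on $X$, and its resolvent is compact.

The solution $U\in C([0,T];D(A^*)')$ of \eqref{sys} is defined by transposition:
\begin{equation}\label{transp}
\ip{U(t)}{\Phi}=\ip{U_0}{e^{tA^*}\Phi}-\int_0^tq(s)\,\B^*e^{(t-s)A^*}\Phi\,ds,\qquad\Phi\in D(A^*).
\end{equation}

An eigenfunction with $\eta=0$ has $\xi$ constant, and then $\B^*\Phi\ne0$. Consequently, \emph{an unobservable eigenpair satisfies $\eta\not\equiv0$ and $\Re\lambda<0$}. The conjugate of an unobservable eigenvalue is unobservable too.

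\subsection{A divisibility criterion}
Let $(\xi,\eta,f)$ be the solution of \eqref{ode} with $(b\xi,\eta,f)(L)=(1,0,0)$. Every unobservable eigenfunction is a multiple of it. So $\lambda$ is unobservable if and only if
\begin{equation}\label{U}
b\xi(0)=1,\qquad\eta(0)=0.
\end{equation}
These two equations make sense, and are holomorphic, for complex $b\ne0$, $L$ and $\lambda$. We set
\[
c=\lambda+b^2,\qquad p(z)=z^3+z^2-cz-b^2 .
\]

\begin{lemma}\label{lem-div}
Let $b\neq0$, $L$ and $\lambda$ be complex. Then \eqref{U} holds if and only if there is $\gamma\in\C$ such that $h/p$ is entire, where
\[
h(z)=e^{L(z^2-c)}-1-\gamma z .
\]
In that case $\gamma=f(0)$.
\end{lemma}

\begin{proof}
For $z\in\C$ let $\psi_z=b\xi+z(1+z)\eta+zf$. By \eqref{ode},
\[
\psi_z'=(c-z^2)b\xi+z\lambda\eta+(z^2-b^2)f=(c-z^2)\psi_z+p(z)(f+z\eta).
\]
Since $\psi_z(L)=1$, this gives
\[
e^{L(z^2-c)}-\psi_z(0)=p(z)\int_0^Le^{x(z^2-c)}(f+z\eta)\,dx .
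\]
Thus $h/p$ is entire if and only if $p$ divides $\psi_z(0)-1-\gamma z$. This polynomial in $z$ has degree at most two, so it must vanish. Its vanishing means \eqref{U} together with $\gamma=f(0)$.
\end{proof}

Each root $z$ of $p$ is nonzero and satisfies
\begin{equation}\label{root}
c-z^2=z-b^2/z,\qquad\lambda=(1+z)(z-b^2/z).
\end{equation}
The roots have sum $-1$ and product $b^2$. If $r$ is one of them, the other two are therefore
\begin{equation}\label{zpm}
z_\pm=-\frac{1+r}2\pm iy,\qquad y^2=\frac{b^2}r-\frac{(1+r)^2}4 .
\end{equation}
We shall use throughout the quantities
\begin{equation}\label{ast}
\alpha=L\Big(\frac{b^2}r-r\Big)=L\Big(y^2+\frac{(1-r)^2}4\Big),\qquad\sigma=\frac{L(1-r^2)}2,\qquad\theta=L(1+r)y .
\end{equation}
Since $b^2/z_\pm=rz_\mp$, the vanishing of $h$ at the roots reads
\begin{equation}\label{E}
e^\alpha=1+\gamma r,\qquad e^{\sigma\mp i\theta}=1+\gamma z_\pm .
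\end{equation}
By Lemma \ref{lem-div}, \eqref{E} is necessary for unobservability. It is sufficient when the three roots are distinct. The product and the sum of the last two equations give
\begin{align}
e^{2\sigma}&=1-\gamma(1+r)+\gamma^2b^2/r,\label{P}\\
e^\sigma\cos\theta&=1-\gamma(1+r)/2.\label{S}
\end{align}

If $|\lambda|\to\infty$ while $b$ stays in a compact subset of $(0,\infty)$, Rouch\'e's theorem provides a root $r\to0$. For this choice of $r$,
\begin{equation}\label{large}
|y|\to\infty,\qquad z_-/z_+\to-1,\qquad|\alpha|/L\to\infty,\qquad\theta^2=(1+o(1))L\alpha .
\end{equation}

\begin{lemma}\label{lem-proper}
The unobservable eigenvalues stay bounded when $(b,L)$ ranges over a compact subset of $(0,\infty)^2$. In particular, $\mathcal U$ has finite dimension.
\end{lemma}

\begin{proof}
Suppose that $|\lambda|\to\infty$ along a sequence, and take $r\to0$. The product $(1+\gamma z_+)(1+\gamma z_-)=e^{2\sigma}$ is bounded, so $\gamma z_\pm$ is bounded by \eqref{large}. Then \eqref{E} shows that $\Im\theta$ is bounded and that $e^\alpha\to1$. But a bounded $\Im\theta$ and \eqref{large} give $\Re\alpha\sim|\alpha|\to\infty$, a contradiction. The last claim follows because the resolvent is compact.
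\end{proof}

\section{Observability of all eigenfunctions on short intervals}\label{sec-short}

\begin{proof}[\bf Proof of Theorem \ref{thm-short}]
Let $L\le1$ and $\beta:=b^2L\le4$. Suppose that $\lambda$ is unobservable. We may assume $\Im\lambda\ge0$. Put $\Lambda=\lambda L$, so that $Lc=\Lambda+\beta$.

\smallskip
{\bf Case 1: $L|c|\le9$.} Here $|\Lambda|\le13$ and $0\le\Im\Lambda\le9$. Let $\eta_n=\int_0^L\eta\,e^{-2\pi inx/L}dx$, and define $\xi_n$ and $f_n$ in the same way. With $k=2\pi n/L$, the equations \eqref{ode} and the boundary conditions give
\[
(\lambda-ik)\xi_n=ikb\,\eta_n,\qquad f_n=ik\eta_n+b\xi_n,\qquad ikf_n-f(0)=(\lambda-ik)\eta_n .
\]
For $n=0$ we obtain $\xi_0=f_0=0$ and $f(0)=-\lambda\eta_0$. For $n\neq0$ we then obtain
\begin{equation}\label{Qn}
Q_n\eta_n=L\Lambda\,\eta_0,\qquad Q_n=LS_n+4\pi^2n^2\Big(1+\frac\beta{S_n}\Big),\qquad S_n=\Lambda-2\pi in .
\end{equation}
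Since $|\Re(1/S)|\le1/(2|\Im S|)$, we have
\begin{equation}\label{ReQ}
\Re Q_n\ge4\pi^2n^2\Big(1-\frac2{|\Im S_n|}\Big)-|\Lambda| .
\end{equation}

The Fourier series of $\eta\in H^1_0$ converges absolutely, and $\eta(0)=0$. Moreover,
\[
\int_0^L(1+\lambda x)\eta\,dx=\int_0^Lxf'\,dx=Lf(L)-f_0=0 .
\]
These two facts read
\begin{equation}\label{sums}
\sum_{n\in\Z}\eta_n=0,\qquad\Big(\frac12+\frac1\Lambda\Big)\eta_0+\frac1{2\pi i}\sum_{n\ne0}\frac{\eta_n}n=0 .
\end{equation}

If $|\Lambda|\le3$, then $|\Im S_n|\ge3$ and $\Re Q_n\ge10n^2$ for all $n\neq0$. The first identity gives $|\eta_0|\le\frac{\pi^2}{10}|\eta_0|$. So $\eta_0=0$, and $\eta=0$ by \eqref{Qn}. This is impossible.

Now let $R=|\Lambda|\in[3,13]$. The coefficient $Q_1$ may vanish, so we eliminate $\eta_1$ from \eqref{sums}:
\begin{equation}\label{elim}
\Big(\frac12+\frac1\Lambda-\frac1{2\pi i}\Big)\eta_0=\frac1{2\pi i}\sum_{n\ne0,1}\Big(1-\frac1n\Big)\eta_n .
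\end{equation}
We have $|\Im S_n|\ge2\pi|n|$ for $n<0$, and $|\Im S_n|\ge2\pi n-9$ for $n\ge2$. Hence \eqref{ReQ} yields
\[
\Re Q_{-1}\ge26.9-R,\qquad\Re Q_{-2}\ge119,\qquad\Re Q_2\ge56,\qquad\Re Q_n\ge29n^2\quad(|n|\ge3).
\]
If $\eta_0=0$, then \eqref{Qn} and \eqref{sums} again give $\eta=0$. So $\eta_0\neq0$. Since $\frac{3}{2\cdot119}+\frac1{2\cdot56}+\frac2{29}\sum_{n\ge3}n^{-2}<0.05$, the identity \eqref{elim} implies
\[
\frac12-\frac1R\le\frac R{2\pi}\Big(\frac2{26.9-R}+0.05\Big).
\]
The left side is concave and the right side is convex on $[3,13]$. At $R=3$ the left side is $1/6$ and the right side is less than $0.07$. At $R=13$ the left side exceeds $0.42$ and the right side is less than $0.41$. So the inequality fails on the whole interval.

\smallskip
{\bf Case 2: $L|c|\ge9$.} On $|z|=1/2$ we have $L|z^3+z^2-b^2|\le4.375<L|cz|$. So $p$ has a root with $|r|<1/2$. Put $w=\beta/r=L(r^2+r-c)$. Then $|w|\ge8.25$.

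Let $g=|\gamma|/L$. Since $|e^{2\sigma}-1|\le e^{1.25L}-1\le2.5L$, equation \eqref{P} gives $8.25g^2\le1.5g+2.5$. Hence $g<0.65$ and $|\Log(1+\gamma r)|\le-\ln0.675<0.4$. By \eqref{E} and $w=\alpha+Lr$, there is $k\in\Z$ with
\[
|\alpha-2\pi ik|<0.4,\qquad|w-2\pi ik|<0.9 .
\]
As $|w|\ge8.25$, this forces $|k|\ge2$, so $|w|>4\pi-0.9$. From $r=\beta/w$ we deduce
\[
|r|<0.343,\qquad|\Re r|<0.027,\qquad|1\pm r|<1.09 .
\]

By \eqref{ast}, $|Ly^2-2\pi ik|<0.7$. Write $y=|y|e^{i\varphi}$. Then $L|y|^2>11.8$ and $|\cos2\varphi|<0.06$, so that $|\sin\varphi|>0.685$ and $|\cos\varphi|<0.729$. It follows that
\[
\big|\Im\big((1+r)e^{i\varphi}\big)\big|\ge0.973\cdot0.685-0.343\cdot0.729>0.41 .
\]
Therefore
\[
|\cos\theta-1|=2|\sin(\theta/2)|^2\ge\tfrac12(\Im\theta)^2\ge\tfrac12\cdot11.8\cdot0.41^2\,L>0.99L .
\]
On the other hand $\Re\sigma>0$, so \eqref{S} gives
\[
|\cos\theta-1|\le|\sigma|+\tfrac12|\gamma|\,|1+r|\le0.56L+0.36L=0.92L .
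\]
This contradiction ends the proof.
\end{proof}

\section{Real unobservable eigenvalues}\label{sec-real}

\begin{lemma}\label{lem-real}
There is a real unobservable eigenvalue if and only if there are $r,y,\gamma>0$ and an integer $n\ge1$ such that \eqref{zpm} holds and
\begin{gather}
L=\frac{r\ln(1+\gamma r)}{b^2-r^2},\label{Ra}\\
(1+\gamma r)^{\kappa(r)}=1-\gamma(1+r)+\frac{\gamma^2b^2}r,\qquad\text{where }\ \kappa(r)=\frac{r(1-r^2)}{b^2-r^2},\label{Rb}\\
\theta+\phi=2\pi n,\qquad\text{where }\ \phi=\arg(1+\gamma z_+)\in(0,\pi).\label{Rc}
\end{gather}
In that case $r<b$.
\end{lemma}

\begin{proof}
If $\lambda$ is real, so is $\gamma=f(0)$. Then $h''>0$ on $\R$, so $h$ has at most two real zeros, counted with multiplicity. By Lemma \ref{lem-div}, $p$ has one real root $r$ and two non-real conjugate roots $z_\pm$. We choose $y>0$. We have $r=b^2/|z_+|^2>0$. By \eqref{ast}, $\alpha>0$, so $r<b$ and $\gamma>0$.

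The first equation of \eqref{E} is \eqref{Ra}. The modulus and the argument of the equation at $z_+$ are \eqref{Rb} and \eqref{Rc}, and the equation at $z_-$ is its conjugate. Conversely, these conditions give \eqref{E} with three distinct roots, for the real number $\lambda=(1+r)(r-b^2/r)$.
\end{proof}

\subsection{The sonic flow}\label{sec-sonic}

\begin{proof}[\bf Proof of Theorem \ref{thm-sonic}, first part]
For $b=1$ we have $\kappa(r)=r$ and
\begin{equation}\label{ysonic}
y^2=\frac{(1-r)(r^2+3r+4)}{4r}.
\end{equation}
So $r$ ranges over $(0,1)$. By \eqref{zpm}, $y$ decreases with $r$. Equation \eqref{Rb} becomes
\begin{equation}\label{G}
\gamma=r(1+r)+r\,\frac{(1+\gamma r)^r-1}\gamma .
\end{equation}
The right side lies between $r+r^2$ and $r+r^2+r^3$. It decreases with $\gamma$, by concavity, and it increases with $r$. Hence \eqref{G} has exactly one positive solution $\gamma(r)$, which is continuous and increasing. At $r=1$ the right side is identically $3$. By the implicit function theorem, $\gamma(r)$ extends holomorphically near $r=1$, with $\gamma(1)=3$.

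Equation \eqref{Ra} now gives
\begin{equation}\label{Lr}
L(r)=\frac{r\ln(1+r\gamma(r))}{1-r^2},\qquad\theta(r)=\frac12\ln(1+r\gamma(r))\sqrt{\frac{r(r^2+3r+4)}{1-r}} .
\end{equation}
Both functions increase strictly from $0$ to $\infty$.

The angle $\phi$ also increases. Indeed, $N=\Re(1+\gamma z_+)=1-\gamma(1+r)/2$ decreases. Where $N\ge0$, the quantity $\cos\phi=N(1+\gamma r)^{-r/2}$ decreases. Where $N\le0$, the quantity $\cot\phi=\big(\frac1\gamma-\frac{1+r}2\big)/y$ decreases.

So for each $n\ge1$, equation \eqref{Rc} has exactly one solution $r_n$, and $r_n$ increases to $1$. The required lengths are $L_n=L(r_n)$. As $r\to1$, we have $L\sim\ln2/(1-r)$ and
\[
\theta^2=\tfrac14L\,(1+r)(r^2+3r+4)\ln(1+r\gamma)=8L\ln2+O(1),\qquad\phi=\pi+O(y)=\pi+O(1/\theta).
\]
Thus $\theta(r_n)=(2n-1)\pi+O(1/n)$, and the asymptotic formula for $L_n$ follows.
\end{proof}

The last assertion of Theorem \ref{thm-sonic} is proved in Section \ref{sec-end}.

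\subsection{Supersonic flows}

\begin{proof}[\bf Proof of Theorem \ref{thm-real}(i)]
For $b<1$, the function $\kappa$ increases from $0$ to $\infty$ on $(0,b)$, and $\tau$ is the point where $\kappa=2$. For fixed $\gamma>0$, the function
\[
G(r,\gamma)=(1+\gamma r)^{\kappa(r)}-1+\gamma(1+r)-\gamma^2b^2/r
\]
increases strictly from $-\infty$ to $+\infty$ on $(0,b)$. So \eqref{Rb} has a unique solution $r(\gamma)$, continuous in $\gamma$.

For fixed $r$ and $\gamma\to\infty$, $G$ tends to $+\infty$ if $r>\tau$, and to $-\infty$ if $r<\tau$. Hence $r(\gamma)\to\tau$ and
\[
y^2\to\frac{b^2}\tau-\frac{(1+\tau)^2}4=\frac{(1-\tau)(1+3\tau)}4>0 .
\]
Define $L$ by \eqref{Ra}; it tends to infinity with $\gamma$. For large $\gamma$, the function $\theta+\phi=L(1+r)y+O(1)$ is continuous and tends to infinity. So \eqref{Rc} has a solution $\gamma_n$ for every large $n$, with $\gamma_n\to\infty$. The corresponding lengths satisfy $L(1+r)y\sim2\pi n$, which is the stated formula.
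\end{proof}

\subsection{Subsonic flows}

\begin{proposition}\label{prop-sub}
For fixed $b>1$, the lengths with a real unobservable eigenvalue form a bounded set. For $b\ge2$ this set is empty.
\end{proposition}

\begin{proof}
Take $r,y,\gamma$ as in Lemma \ref{lem-real}. By \eqref{Rc}, $\theta>\pi$. We have
\[
e^\sigma|z_+|=|(1+\gamma z_+)\overline{z_+}|=\big|\overline{z_+}+\gamma|z_+|^2\big|\ge y .
\]
With $v=(1+r)/(2y)$, this gives
\[
\frac{\theta(r-1)}y=-2\sigma\le\ln(1+v^2)\le v .
\]
So $2\theta(r-1)\le1+r$, and therefore $r<1.4$.

Since $b>1$ and $r<b$, we have $\kappa(r)\le1$. Then \eqref{Rb} yields $\gamma r\le r^2(1+2r)/b^2<8/b^2$, that is,
\[
\alpha<\ln(1+8/b^2).
\]
By \eqref{ast}, $\alpha/L\ge\max\{b^2/r-r,\,(1-r)^2/4\}$. For $b>1$ this maximum has a positive lower bound on $(0,b)$. So $L$ is bounded.

If $b\ge2$, then $\alpha/L=b^2/r-r>1$. Hence $y\le(\alpha/L)^{1/2}\le\alpha/L$, and $\theta\le2.4\,\alpha<2.4\ln3<\pi$. This is a contradiction.
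\end{proof}

\section{Non-real unobservable eigenvalues}\label{sec-complex}

\subsection{Construction at low Mach number}

\begin{proof}[\bf Proof of Theorem \ref{thm-complex}(ii)]
We look for a solution of \eqref{E} with $r$ near $i$ and $\theta=2\pi n+\vartheta$. We first treat $\varepsilon=1/(2\pi n)$ as a small real variable. Consider the equation
\begin{equation}\label{vartheta}
\cos\vartheta-\frac{\varepsilon L(1+r)^2}{2(1+\varepsilon\vartheta)}\sin\vartheta=e^{-\sigma},\qquad\sigma=\frac{L(1-r^2)}2 .
\end{equation}
At $(r,L,\varepsilon)=(i,L_*,0)$ it has the simple root $\vartheta=\arccos e^{-L_*}$. So it defines an analytic function $\vartheta(r,L,\varepsilon)$ near that point. Put
\[
Y=\frac{1+\varepsilon\vartheta}{L(1+r)},\qquad\gamma=-\frac{\varepsilon e^\sigma\sin\vartheta}Y .
\]
For $\varepsilon=1/(2\pi n)$, set $y=Y/\varepsilon$ and $z_\pm=-(1+r)/2\pm iy$. Then $\theta=L(1+r)y=2\pi n+\vartheta$. The definition of $\gamma$ and \eqref{vartheta} say exactly that $e^{\sigma\mp i\theta}=1+\gamma z_\pm$.

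Two conditions remain. The number $b^2:=rz_+z_-$ must be positive, and $e^\alpha$ must equal $1+\gamma r$. In terms of the analytic functions
\[
H_1=r\Big(Y^2+\frac{\varepsilon^2(1+r)^2}4\Big),\qquad H_2=L\Big(Y^2+\frac{\varepsilon^2(1-r)^2}4\Big)-\varepsilon^2\Log(1+\gamma r),
\]
they read $\varepsilon^2b^2=H_1>0$ and $H_2\in2\pi i\varepsilon^2\Z$. At $\varepsilon=0$ and $r=i$ we find
\[
H_1=\frac1{2L^2},\qquad H_2=-\frac i{2L},\qquad\partial_rH_1=-\frac1{2L^2},\qquad\partial_rH_2=\frac{1+i}{2L}.
\]
The real-linear map $\delta\mapsto(\Im\delta,\Re((1+i)\delta))$ is invertible. So the equations $\Im H_1=\Re H_2=0$ define a real-analytic function $r(L,\varepsilon)$ for real $(L,\varepsilon)$ near $(L_*,0)$, with $r(L,0)=i$.

Along this solution $H_1>0$, and $\Im H_2=-1/(2L)$ when $\varepsilon=0$. Hence the derivative of $\Im H_2$ with respect to $L$ has a positive lower bound near $(L_*,0)$. For each large $n$ there is therefore $L=\ell_n=L_*+O(\varepsilon^2)$ with $\Im H_2\in2\pi\varepsilon^2\Z$.

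We have solved \eqref{E} with $b_n=\sqrt{H_1}/\varepsilon=\sqrt2\pi n/L_*+O(1)$ and $\lambda=(1+r)(r-b_n^2/r)$. The roots are distinct because $|y|\to\infty$, so $\lambda$ is unobservable. Finally $\lambda/b_n^2\to-1+i$, so $\lambda$ is not real.
\end{proof}

\subsection{Local finiteness via the Ax--Schanuel theorem}
The \emph{rank} of a finite family of holomorphic germs at $0\in\C$ is the dimension of its $\mathbb Q$-span modulo constants. Transcendence degrees are taken over $\C$.

\begin{theorem}[J. Ax \cite{Ax}]\label{thm-Ax}
If holomorphic germs $a_1,\dots,a_N$ have rank $d\ge1$, then
\[
\trdeg\C(a_1,\dots,a_N,e^{a_1},\dots,e^{a_N})\ge d+1 .
\]
\end{theorem}

Call a holomorphic germ $\zeta\mapsto(b,L,\lambda)\in(\C\setminus\{0\})^3$ \emph{admissible} if it satisfies \eqref{U} identically. After replacing $\zeta$ by a power of $\zeta$, we may assume that the roots $z_1,z_2,z_3$ of $p$ are holomorphic. Put
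\[
a_j=L(z_j^2-c)=-\frac{\lambda L}{1+z_j},\qquad\text{so that}\qquad e^{a_j}=1+\gamma z_j .
\]
The numbers $1+z_j$ are the roots of $w^3-2w^2+(1-c)w+\lambda$. So the elementary symmetric functions of $a=(a_1,a_2,a_3)$ are
\begin{equation}\label{sym}
e_1(a)=L(1-\lambda-b^2),\qquad e_2(a)=-2\lambda L^2,\qquad e_3(a)=\lambda^2L^3 .
\end{equation}
In particular,
\begin{equation}\label{Lrat}
4L=\frac{e_2(a)^2}{a_1a_2a_3}.
\end{equation}
It follows that the field $\C(a)$ contains $L$, $\lambda$, $b^2$ and the $z_j$. It is algebraic over $\C(b^2,L,\lambda)$.

\begin{lemma}\label{lem-one}
For a non-constant admissible germ, $a_1,a_2,a_3$ are algebraically independent. Hence so are $b,L,\lambda$.
\end{lemma}

\begin{proof}
The rank $d$ of $a$ is at least one, and $\trdeg\C(a)\le d$. The exponentials $e^{a_j}$ belong to $\C(a,\gamma)$. By Theorem \ref{thm-Ax}, $\trdeg\C(a)=d$ and $\gamma$ is transcendental over $\C(a)$.

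The germs $z_j$ are distinct. Indeed, at a double root $z$, Lemma \ref{lem-div} gives $h(z)=h'(z)=0$. Then $\gamma(1-2Lz^2)=2Lz\ne0$, which would put $\gamma$ in $\C(a)$.

Suppose that $\sum n_ja_j$ is constant, with integers $n_j$ not all zero. Then $\prod(1+\gamma z_j)^{n_j}$ is constant. As the $z_j$ are distinct and nonzero, this is a nontrivial algebraic equation for $\gamma$ over $\C(a)$, which is impossible. Hence $d=3$.
\end{proof}

\begin{lemma}\label{lem-two}
Let $(b,L,\lambda,\tilde\lambda)$ be a non-constant germ such that $(b,L,\lambda)$ and $(b,L,\tilde\lambda)$ are admissible. Then $\lambda=\tilde\lambda$.
\end{lemma}

\begin{proof}
One of the two triples is non-constant. By Lemma \ref{lem-one}, $b$ is then non-constant, so that lemma applies to both triples. We mark the objects attached to $\tilde\lambda$ with a tilde. Let $d$ be the rank of the six germs $(a,\tilde a)$, and let $K=\C(a,\tilde a)$. This field is algebraic over $\C(b^2,L,\lambda,\tilde\lambda)$. So Theorem \ref{thm-Ax} gives
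\[
d+1\le\trdeg K(\gamma,\tilde\gamma)\le6 .
\]
Thus $d\le5$, and some nontrivial integer combination $\sum n_ja_j+\sum\tilde n_j\tilde a_j$ is constant. Then
\[
\prod_j(1+\gamma z_j)^{n_j}\prod_j(1+\tilde\gamma\tilde z_j)^{\tilde n_j}
\]
is constant. Regarded as polynomials over $K$ in two indeterminates $\gamma,\tilde\gamma$, the six factors are irreducible and pairwise non-proportional. So $\gamma$ and $\tilde\gamma$ are algebraically dependent over $K$. It follows that $\trdeg K\ge d$.

Any $d$ of the six germs that form a basis modulo constants generate the ring $\mathcal R=\C[a,\tilde a]$. Since $\trdeg K\geq d$, they are algebraically independent, and $\mathcal R$ is the polynomial ring in them. Such a basis can be chosen to contain $a_1,a_2,a_3$, or to contain $\tilde a_1,\tilde a_2,\tilde a_3$. Hence all six germs are prime in $\mathcal R$, and no $a_j$ divides $e_2(a)$.

By \eqref{Lrat},
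\[
e_2(a)^2\,\tilde a_1\tilde a_2\tilde a_3=e_2(\tilde a)^2\,a_1a_2a_3 .
\]
Unique factorization gives, after renumbering, $\tilde a_j=t_ja_j$ with nonzero constants $t_j$. Then $e_2(\tilde a)^2=t_1t_2t_3\,e_2(a)^2$, so $e_2(\tilde a)$ is a constant multiple of $e_2(a)$. This forces $t_1t_2=t_2t_3=t_1t_3$. So the $t_j$ have a common value $t$, and $t^4=t^3$. Therefore $\tilde a=a$, and $\tilde\lambda=\lambda$ by \eqref{sym}.
\end{proof}

We also use the curve selection lemma, in the following form. Let $V$ be a complex analytic set and $V_0$ an analytic subset. If a point $P\in V$ is a limit of points of $V\setminus(V_0\cup\{P\})$, then some non-constant holomorphic germ through $P$ lies in $V$ and is not contained in $V_0$.

\begin{proof}[\bf Proof of Theorem \ref{thm-complex}(i)]
Suppose that distinct pairs $(b_j,\ell_j)\in\mathcal S$ converge in $(0,\infty)^2$. Let $\lambda_j$ be corresponding non-real unobservable eigenvalues. By Lemma \ref{lem-proper}, we may assume that they converge. The limit satisfies \eqref{U}, so it is unobservable and hence nonzero.

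Let $V$ be the set of $(b,L,\lambda,\tilde\lambda)\in(\C\setminus\{0\})^4$ such that both triples satisfy \eqref{U}. Let $V_0=V\cap\{\lambda=\tilde\lambda\}$. The points $(b_j,\ell_j,\lambda_j,\overline{\lambda_j})$ are distinct, lie in $V\setminus V_0$, and converge in $V$. Curve selection gives a germ that contradicts Lemma \ref{lem-two}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-real}(ii)]
Fix $b$. If the critical lengths accumulated in $(0,\infty)$, Lemma \ref{lem-proper} and curve selection would give a non-constant admissible germ with $b$ constant. Lemma \ref{lem-one} excludes this. By Theorem \ref{thm-short}, they do not accumulate at $0$ either. Proposition \ref{prop-sub} concludes the proof.
\end{proof}

\subsection{The sonic flow on long intervals}\label{sec-end}

\begin{proof}[\bf Proof of Theorem \ref{thm-sonic}, second part]
Let $b=1$. By Theorems \ref{thm-short} and \ref{thm-complex}(i), it suffices to show that all unobservable eigenvalues are real when $L$ is large. Suppose instead that there are non-real ones along a sequence $L\to\infty$. We may assume that $\lambda\to\lambda_*$ and $\gamma\to\gamma_*$ in $\C\cup\{\infty\}$.

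\smallskip
{\bf Case 1: $\lambda_*=\infty$.} Take $r\to0$. Since $|e^{2\sigma}|\to\infty$, \eqref{E} and \eqref{large} give $|\gamma z_\pm|\to\infty$. Hence $e^{2i\theta}\to-1$, so $\Im\theta\to0$, and
\[
|e^\alpha|=|1+\gamma r|\le|1+\gamma z_+|\le e^L
\]
eventually. But \eqref{large} now gives $\Re\alpha/L\to\infty$, a contradiction.

\smallskip
{\bf Case 2: $\lambda_*\in\C\setminus\{0\}$.} We may assume that each $-a_j/L$ has a limit $m_j$. By \eqref{sym}, the $m_j$ are the roots of $m^3-\lambda_*m^2-2\lambda_*m+\lambda_*^2$.

These roots have the same real part. If $\gamma_*=\infty$, this holds because the ratios $e^{a_i}/e^{a_j}$ stay bounded. If $\gamma_*$ is finite, the $e^{a_j}$ are bounded, so $\Re m_j\ge0$. Since $\sum\Re m_j=\Re\lambda_*\le0$, all three real parts then vanish.

Thus the numbers $m_j-\lambda_*/3$ are purely imaginary. They are the roots of $x^3+Px+Q$, where
\[
P=-\frac{\lambda_*(\lambda_*+6)}3,\qquad Q=\frac{\lambda_*^2(9-2\lambda_*)}{27}.
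\]
So $P\in\R$, $Q\in i\R$ and $27|Q|^2\le4P^3$. The condition $P\in\R$ leaves two possibilities. If $\lambda_*$ is real, it is negative and $Q>0$, which is impossible. If $\Re\lambda_*=-3$, then $P=|\lambda_*|^2/3$, and the inequality becomes $|9-2\lambda_*|\le2|\lambda_*|$. This is false as well.

\smallskip
{\bf Case 3: $\lambda_*=0$.} Now $p$ tends to $(z-1)(z+1)^2$. Take $r\to1$, so that $z_\pm\to-1$ and $s:=\theta/L=(1+r)y\to0$. By \eqref{ysonic}, $r=1-s^2/8+\cdots$ is a convergent power series in $s^2$ with real coefficients. So $\sigma/L$ and $\alpha/L$ are holomorphic functions of $s$. Their derivatives vanish at $0$, and they are nonnegative for small real $s$. Comparing their values at $s$ and at $\Re s$, we get
\begin{equation}\label{dist}
\operatorname{dist}(\sigma,[0,\infty))+\operatorname{dist}(\alpha,[0,\infty))\le o(1)\,|\Im\theta| .
\end{equation}
In particular $\max_\pm|1+\gamma z_\pm|=e^{\Re\sigma+|\Im\theta|}\ge1$, so $\gamma_*\ne1$. It follows that
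\[
e^{2i\theta}=\frac{1+\gamma z_-}{1+\gamma z_+}\to1,\qquad\text{hence}\qquad\Im\theta\to0 .
\]
By \eqref{dist}, $\alpha=\Log(1+\gamma r)$. Also $\gamma\neq0$, because $\alpha=-\lambda L/(1+r)\ne0$.

Since $2\sigma=r\alpha$, equation \eqref{P} is now \eqref{G}, with the principal power. If $\gamma_*=\infty$, the two sides of \eqref{P} would have moduli $|\gamma|^{1+o(1)}$ and $|\gamma|^{2+o(1)}$. So $\gamma_*$ is finite, and $\gamma_*\ge0$ by \eqref{dist}. Passing to the limit in \eqref{G} gives $\gamma_*=3$.

Consequently $\gamma$ equals the holomorphic function $\gamma(r)$ of Section \ref{sec-sonic}, and $L=L(r)$ as in \eqref{Lr}. The function $1/L(r)$ has a simple zero at $r=1$ and real Taylor coefficients. It is thus injective near $1$ and commutes with conjugation. As $L$ is real, $r$ is real, and so is $\lambda$. This is the last contradiction.
\end{proof}

\section{Null-controllable data by the method of moments}\label{sec-moments}

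The next lemma, proved in Appendix \ref{app}, extends the high-frequency analysis of \cite{BCDK} to all parameters. The remainders in the eigenfunctions are measured in $X$.

\begin{lemma}\label{lem-high}
Let $b,L>0$. For some $k_0$, the operator $A^*$ has eigenpairs $(\lambda^h_k,\Phi^h_k)_{|k|\ge k_0}$ and $(\lambda^p_k,\Phi^p_k)_{k\ge k_0}$, with distinct nonzero eigenvalues, such that
\begin{align*}
\lambda_k^h&=-b^2+\tfrac{2\pi ik}L+O(|k|^{-3/2}),&\Phi^h_k&=(1,\epsilon_k)e^{2\pi ikx/L}+O(|k|^{-5/4}),&|\B^*\Phi_k^h|&\asymp|k|^{-1/2},\\
\lambda_k^p&=-\tfrac{\pi^2k^2}{L^2}+O(1),&\Phi_k^p&=\big(0,e^{-x/2}\sin\tfrac{k\pi x}L\big)+O(k^{-1}),&|\B^*\Phi^p_k|&\asymp k,
\end{align*}
where the constants $\epsilon_k$ are $O(|k|^{-1})$.
\end{lemma}

Let $\Sigma$ be the set of these eigenvalues, and write $\Phi_\lambda$ for the eigenfunction attached to $\lambda\in\Sigma$. We need two known results.

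The first is a theorem of B.-Z. Guo \cite{Guo}. Consider a densely defined operator with compact resolvent in a Hilbert space, and a Riesz basis $(\phi_n)_{n\ge1}$. Suppose that the operator has eigenvectors $(\psi_n)_{n>N}$ with $\sum\|\phi_n-\psi_n\|^2<\infty$. Then a tail of $(\psi_n)$, completed by finitely many generalized eigenvectors, is a Riesz basis.

Let $G_\lambda$ denote the generalized eigenspace of $\lambda$. By Guo's theorem and Lemma \ref{lem-high}, there is a finite set $\Sigma_0$ of eigenvalues such that the $G_\lambda$, $\lambda\in\Sigma_0$, and the $\Phi_\lambda$, $\lambda\in\Sigma\setminus\Sigma_0$, span a dense subspace of $X$. Applying $(1-A^*)^{-1}$ shows that this subspace is dense in $D(A^*)$. We enlarge $\Sigma_0$, if necessary, so that it meets $\Sigma$.

The second result is the Ingham-type inequality of \cite[Proposition 1.6]{BCDK}; see also \cite{Hansen}. After rescaling time, it applies to distinct exponents with the asymptotics of Lemma \ref{lem-high}. It states that, for $T>L$ and all finite sums,
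\[
\sum_{\lambda\in\Sigma}|c_\lambda e^{\lambda T}|^2\le C_T\int_0^T\Big|\sum_{\lambda\in\Sigma}c_\lambda e^{\lambda t}\Big|^2dt .
\]
Put $\hat q(\lambda)=\int_0^Te^{-\lambda t}q(t)\,dt$. By duality, for $T>L$ every family in $\ell^2(\Sigma)$ equals $(\hat q(\lambda))_{\lambda\in\Sigma}$ for some $q\in L^2(0,T)$.

\begin{proof}[\bf Proof of Theorem \ref{thm-data}]
The dimension of $\mathcal U$ is finite by Lemma \ref{lem-proper}.

\smallskip
{\bf Step 1: the moments problem.} The semigroup is invertible on each $G_\lambda$. By \eqref{transp}, $U(T)$ vanishes on $G_\lambda$ if and only if
\begin{equation}\label{mom}
\ip{U_0}\Phi=\sum_{j\ge0}\frac{\hat q^{(j)}(\lambda)}{j!}\,\B^*(A^*-\lambda)^j\Phi\qquad\text{for all }\Phi\in G_\lambda .
\end{equation}
For $\Phi=\Phi_\lambda$ this reads $\hat q(\lambda)=d_\lambda:=\ip{U_0}{\Phi_\lambda}/\B^*\Phi_\lambda$. By Lemma \ref{lem-high}, $d_{\lambda_k^p}=O(1/k)$. The same lemma shows that
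\[
|k|^{1/2}\Big(\ip{U_0}{\Phi_k^h}-\int_0^L\rho_0\,e^{2\pi ikx/L}dx\Big)=O(|k|^{-1/2})\int_0^Lu_0\,e^{2\pi ikx/L}dx+O(|k|^{-3/4})
\]
is square summable. So $(d_\lambda)\in\ell^2(\Sigma)$ if and only if $\rho_0\in H^{1/2}_{per}$.

\smallskip
{\bf Step 2: necessity in (i).} For every $T$ and every $q\in L^2(0,T)$, Bessel's inequality and the asymptotics of $\lambda_k^h$ give $(\hat q(\lambda_k^h))\in\ell^2$. So a null-controllable datum has $\rho_0\in H^{1/2}_{per}$. By \eqref{mom}, it also annihilates $\mathcal U$.

\smallskip
{\bf Step 3: sufficiency in (i).} Fix $T'\in(L,T)$. Choose $q_0\in L^2(0,T')$ with $\hat q_0(\lambda)=d_\lambda$ on $\Sigma$. Choose also a nonzero $g\in L^2(0,T')$ with $\hat g=0$ on $\Sigma\setminus\Sigma_0$; this is possible because $\Sigma_0$ meets $\Sigma$.

If $\hat g(\mu)=0$, then $\hat g(\lambda)/(\lambda-\mu)$ is the transform of $\int_0^te^{\mu(t-s)}g(s)\,ds$, which is again supported in $[0,T']$. After finitely many such divisions, $\hat g$ has no zero in $\Sigma_0$.

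Let $q=q_0+g*v$ with $v\in L^2(0,T-T')$, all functions being extended by zero. Then $\hat q=\hat q_0+\hat g\hat v$ takes the required values on $\Sigma\setminus\Sigma_0$. The functions $t^je^{-\lambda t}$ are linearly independent. So $v$ can be chosen to give $\hat q$ any prescribed finite jets at the points of $\Sigma_0$.

On $G_\lambda$, the common kernel of the forms $\B^*(A^*-\lambda)^j$ is contained in $\mathcal U$, where $\ip{U_0}\cdot$ vanishes. Hence $\ip{U_0}\cdot$ is a linear combination of these forms, and a suitable jet solves \eqref{mom}. By density, $U(T)=0$.

\smallskip
{\bf Step 4: proof of (ii).} Suppose that $q$ drives $(1,0)$ to zero at a time $T\le L$. Every eigenfunction with $\lambda\ne0$ has $\int_0^L\xi=0$, so $\hat q=0$ on $\Sigma$. The eigenfunction $(1,0)$ gives $\hat q(0)=L/b\ne0$.

The entire function $e^{\lambda L/2}\hat q(\lambda)$ is bounded by $Ce^{L|\Re\lambda|/2}$. Let $n(s)$ be its number of zeros in $|\lambda|\le s$. Jensen's formula gives
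\[
\int_0^R\frac{n(s)}s\,ds\le\frac{LR}\pi+C .
\]
But the two branches of $\Sigma$ give $n(s)\ge Ls/\pi+L\sqrt s/\pi-C$. These bounds are incompatible as $R\to\infty$.
\end{proof}

\section{Further remarks and conclusion}\label{sec-final}

For $b=L=1$, Corollary \ref{cor}(i) gives the final form of the velocity theorem of \cite{BCDK}. The codimension is zero, and with $L^2$ controls neither the space of data nor the range of times can be enlarged. For general parameters, a finite codimension has to be allowed, already for $b=1$ and also on arbitrarily short intervals. Two questions are not settled here.

\begin{itemize}
\item {\bf The finite exceptional set for $b=1$.} We expect that the $L_n$ are the only critical lengths. We have excluded non-real unobservable eigenvalues only for $L\le1$ and for large $L$. The second threshold comes from a compactness argument and is not explicit.

\item {\bf The unit interval with $b>2$.} By Theorem \ref{thm-complex}(ii), there are critical pairs with $b\to\infty$ and $L=1+O(b^{-2})$. So controllability for all $b$ cannot hold throughout any neighbourhood of $L=1$. We do not know whether a critical pair lies exactly on the line $L=1$.
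\end{itemize}

\appendix
\section{Spectral analysis at high frequencies}\label{app}

\begin{proof}[\bf Proof of Lemma \ref{lem-high}]
By \eqref{root}, each root $z$ of $p$ gives a solution
\[
W_z(x)=(b,z,z^2)\,e^{m(z)x},\qquad m(z)=c-z^2=z-b^2/z,
\]
of the system \eqref{ode} for $(\xi,\eta,f)$. For large $|c|$ there is a root $r\sim-b^2/c$, and $y^2=-c+O(1)$. With a suitable labelling,
\[
m(r)=c+O(|c|^{-2}),\qquad z_\pm,\ m(z_\pm)=-\tfrac12\pm\sqrt c+O(|c|^{-1/2}).
\]
The roots are simple, so they are holomorphic on the discs used below. All estimates are uniform on these discs and for $x\in[0,L]$.

\smallskip
{\em Hyperbolic part.} Let $|cL-2\pi ik|\le1$ with $|k|$ large. Choose the square root with $\Re\sqrt c\asymp|k|^{1/2}$. Set
\[
b\,(\xi,\eta,f)(x)=W_r(x)-C_+\frac r{z_+}W_{z_+}(x-L)-C_-\frac r{z_-}W_{z_-}(x).
\]
The conditions $\eta(0)=\eta(L)=0$ determine holomorphic coefficients $C_+=e^{cL}+o(1)$ and $C_-=1+o(1)$. Since $r/z_\pm=O(|k|^{-3/2})$, we have $\xi=e^{cx}+O(|k|^{-3/2})$. By Rouch\'e's theorem, $\xi(L)-\xi(0)$ vanishes at some $c=2\pi ik/L+O(|k|^{-3/2})$.

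The exponentials $e^{m(z_+)(x-L)}$ and $e^{m(z_-)x}$ have $L^2$ norms $O(|k|^{-1/4})$. This gives the form of $\Phi_k^h$, with $\epsilon_k=r/b$. Finally $bf(L)=-rz_+(1+o(1))$, whose modulus is of exact order $|k|^{-1/2}$.

\smallskip
{\em Parabolic part.} Let $\sqrt c=iw$, where $|wL-k\pi|\le1$ and $k$ is large. Then $-\Re m(r)\asymp k^2$. Set
\[
2i\,(\xi,\eta,f)=\frac{W_{z_+}}{z_+}-\frac{W_{z_-}}{z_-}+C\Big(W_r-\frac r{z_-}W_{z_-}\Big),
\]
so that $\eta(0)=0$. The condition $\xi(0)=\xi(L)$ determines a holomorphic coefficient $C=O(1/k)$. Then
\[
\xi=O(1/k),\qquad\eta=e^{-x/2}\sin(wx)+O(1/k),\qquad f(L)=we^{-L/2}\cos(wL)+O(1).
\]
By Rouch\'e's theorem, $\eta(L)$ vanishes at some $w=k\pi/L+O(1/k)$. The claims follow with $\lambda_k^p=-w^2-b^2$.
\end{proof}

\end{document}
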